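# Re-Solving Inequality Constrained Control and Estimation Problems by Few Low-Rank Riccati Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Model Predictive Control (MPC) and in constrained state estimation, a slightly changed optimal control problem must be solved at every sample. Low-rank modifications of the Riccati factorization make each search direction cheaper, but the solver still traverses the whole horizon. In this paper it is shown how this traversal can be avoided. A deterministic algorithm is presented that maintains, in implicit form, a solution to a convex time-varying linear-quadratic problem with bounded inputs and affine state and input constraints. The dynamics, the constraints and stationarity hold exactly, and each complementarity product is at most a tolerance $\mu$. The costs below are amortized, assume exact arithmetic and omit polylogarithmic factors, and $n$ is the size of a stage. If the initial costate is bounded by $\Gamma$, then after an off-line set-up a change of length $d$ in the initial state costs $n^2(1+\Gamma d/\mu)$ operations. Under the orthogonal vectors hypothesis, the exponent of $1/\mu$ cannot be lowered. If stages, constraints and nonnegative cost terms are only added, no costate bound is needed. In particular, for a linear system with bounded noise, a state estimate consistent with all past measurements costs $n^3\log(2R/\varepsilon)$ operations per sample, where $R$ bounds the constraint values and $\varepsilon$ is a strict feasibility margin.

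## 1. Introduction

MPC and optimization-based state estimation both require a sequence of closely related constrained finite-time optimal control (CFTOC) problems to be solved on-line. Between two samples only a small part of the problem changes: the initial state is replaced, or a stage with a new measurement is appended. The search directions are solutions to unconstrained finite-time optimal control (UFTOC) problems, and are often computed from a Riccati factorization.

Nielsen and Axehill [1], extending [2], showed how this factorization can be modified when the working set changes. Related updates are given in [3], [4], and a recent structure-exploiting active-set solver in [5]. In these methods each search direction requires work at least proportional to the horizon $N$, and the updates give no bound on the number of directions needed. A single problem can be solved in time nearly linear in $N$ by the methods in [6], [7], but using them at every sample again costs at least $N$ operations per sample.

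The usual remedy is to replace most of the horizon by an approximation, as in moving horizon estimation [8], horizon coarsening [9] and ellipsoidal filters [10]. The quality of the result then depends on the system, for example through a decay of sensitivity. The result need not extend to a trajectory that satisfies all the original constraints.

The main contribution in this paper is a proof that the solution to the *inequality constrained* problem can be modified in amortized time polylogarithmic in $N$. This holds for bounded inputs and a fixed complementarity tolerance $\mu$, in two settings.

- The initial state changes and the initial costate stays bounded (Theorem 1).
- Stages, constraints and nonnegative cost terms are added, the constraint and cost values are bounded, and the problem stays strictly feasible (Theorem 2). The feasibility margin enters only logarithmically. With bounded costates, the theorem also covers a receding horizon.

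The bounds are polynomial in the state dimension and require no further assumption such as stability, controllability or strict convexity. The second result gives a state estimator that is consistent with all past data and, up to logarithmic factors, has the cost of a Kalman filter (Corollary 1). Theorem 3 shows that the exponent of $1/\mu$ in Theorem 1 is optimal under the orthogonal vectors hypothesis. No earlier bounds of this kind are known to the author.

Several ingredients are known. A fixed barrier parameter is used for MPC in [11]. Updating only the slacks that have changed goes back to Karmarkar [12], and selective re-linearization is used in incremental smoothing [13]. Dyadic update schedules and searches for large changes appear in robust interior-point methods [6], [14]. For static parameter estimation, Bai, Ye and Tempo [15] bound the total number of Newton steps for a sequence of analytic centers, but each step involves all past data. Incremental interior-point methods for network flows are given in [16], [17].

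The new part is the analysis. A priori, $k$ short steps could change about $k^2$ slacks significantly. It will be shown that such motion must be paid for by a monotone potential, on all time scales simultaneously. The same estimate proves that re-linearizing one constraint at a time preserves feasibility, and that these constraints can be found without a traversal.

In this article, $\|\cdot\|$ is the Euclidean norm. Cost is counted in exact arithmetic operations, comparisons and square roots.

Section 2 states the problem and Section 3 gives preliminaries. Section 4 contains the algorithm and the main results. Section 5 treats estimation, Section 6 the lower bound, and Section 7 concludes the paper.

## 2. Problem Formulation

Let $z_t=(x_t,u_t)$ collect the state and input of stage $t$. The CFTOC problem on the *active* stages $t_0\le t<t_1$ is

$$
\begin{aligned}
\text{minimize}\quad & J(z)=\textstyle\sum_{t} J_t(z_t)\\
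\text{subject to}\quad & x_{t_0}=\bar x,\qquad x_{t+1}=A_tx_t+B_tu_t+a_t,\\
& g_i(z_t)\ge 0,\quad i\in\mathcal I_t .
\end{aligned}\tag{1}
$$

The functions $g_i$ are affine and include finite, distinct lower and upper bounds on every input. Each $J_t$ is a sum of *cost terms* $f(z_t)=\psi(c^Tz_t)$, where $\psi$ is a convex polynomial of degree at most two. Every convex quadratic can be written in this way. Terminal costs and constraints are placed in the last stage.

Let $N$ bound the number of stages that are ever present. Let $n\ge2$ bound the numbers of states, inputs, constraints and cost terms in a stage.

A **$\mu$-solution** is a strictly feasible $z$ together with costates $\lambda_t$ and multipliers $y_i$ such that $\lambda_{t_1}=0$ and

$$
\nabla J_t(z_t)-\sum_{i\in\mathcal I_t}y_i\nabla g_i=\begin{bmatrix}\lambda_t\\0\end{bmatrix}-\begin{bmatrix}A_t^T\\B_t^T\end{bmatrix}\lambda_{t+1},
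\qquad \frac\mu2\le y_ig_i(z_t)\le\mu. \tag{2}
$$

Hence only complementarity is relaxed, and for each constraint either the slack or the multiplier is at most $\sqrt\mu$. If there are $m$ constraints, convexity and (2) give, for every feasible $\hat z$,

$$
J(z)+\sum_i y_ig_i(\hat z)\le J(\hat z)+m\mu. \tag{3}
$$

The problem is changed on-line by the following operations, which may depend on earlier solutions.

- **(O1)** Append a stage with its dynamics and input bounds.
- **(O2)** Add a constraint to any active stage.
- **(O3)** Add a cost term to any active stage.
- **(O4)** Replace $\bar x$.
- **(O5)** Retire stage $t_0$. Its current value $z_{t_0}$ is frozen, and the current $x_{t_0+1}$ becomes the initial state.

The *intermediate problems* are the problems present between operations, together with those obtained by carrying out an operation partly. This means that the new constraint is relaxed to $g_i+\theta_i\ge0$ with $\theta_i\ge0$, that the new cost term has a weight $\tau\in[0,1]$, or that $\bar x$ lies on the segment between its old and new values.

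Let $T$ be the number of operations (O4), and let $\Lambda$ be the sum of their lengths $\|\Delta\bar x\|$. Two assumptions will be used.

**Assumption 1.** There are $R\ge\varepsilon>0$ with the following properties.

1. Each problem present between operations has a trajectory with all $g_i\ge\varepsilon$.
2. From the start of the operation that adds it, each $g_i$ takes values in $[-R,R]$, and each cost term takes values in $[0,R]$, on the feasible set of every intermediate problem that contains its stage.

**Assumption 2.** Every $\mu$-solution of every intermediate problem satisfies $\|\lambda_t\|\le\Gamma$ for each active stage $t$ at which (O4) is ever applied.

Assumption 2 is void if (O4) is not used.

## 3. Optimization Preliminaries

### 3.1 Quadratic model of the barrier problem

Write $s_i=g_i+\theta_i$, where $\theta_i=0$ except while constraint $i$ is being added. Each constraint has a *reference slack* $\sigma_i>0$ and a *deviation* $r_i=s_i/\sigma_i-1$. For a constant $S>0$, the second-order expansion of the barrier $\log(S/s_i)$ at $\sigma_i$ is

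$$
q_i=\log(S/\sigma_i)-r_i+\tfrac12r_i^2 .
$$

For $|r_i|\le1/3$ it satisfies

$$
|q_i-\log(S/s_i)|\le\tfrac12|r_i|^3,\qquad
w_i\triangleq-\frac{dq_i}{ds_i}=\frac{1-r_i}{\sigma_i}=\frac{1-r_i^2}{s_i}. \tag{4}
$$

The *model* is the UFTOC problem with the dynamics in (1) and the stage costs

$$
F_t=J_t/\mu+\sum_{i\in\mathcal I_t}q_i .
$$

Let $H_t=\nabla^2F_t$ and $\|d\|_H^2=\sum_t d_t^TH_td_t$. The input bounds make the model strictly convex in the inputs. Its unique solution $z$ and its costates $\pi_t$ satisfy

$$
\nabla F_t(z_t)=\begin{bmatrix}\pi_t\\0\end{bmatrix}-\begin{bmatrix}A_t^T\\B_t^T\end{bmatrix}\pi_{t+1},\qquad \pi_{t_1}=0. \tag{5}
$$

From now on $s_i$, $r_i$, $q_i$ and $w_i$ are evaluated at this solution. If all $|r_i|\le1/3$, then (4) shows that $z$ is a $\mu$-solution, with $\lambda_t=\mu\pi_t$ and $y_i=\mu w_i$.

### 3.2 Riccati factorization on a tree

The next lemma combines the tree form of the Riccati factorization [18], [19] with the propagation of low-rank changes in [1]; compare [4]. A *query* returns $z_t$, $\pi_t$, $x_{t+1}$ and $\pi_{t+1}$ for one stage $t$.

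**Lemma 1.** The model can be factored in $O(Nn^3)$ operations so that each of the following costs $O(n^2\log 2N)$: a query, a change of $\bar x$, and a rank-one change of one $H_t$ together with any change of the linear term of $F_t$. Appending or retiring a stage costs $O(n^3\log 2N)$.

*Proof.* Use the $N$ stages as the leaves of a balanced binary tree. Give each inactive stage the equations $x_{t+1}=x_t$ and $\pi_t=\pi_{t+1}$.

Consider a node covering the stages $a,\dots,b-1$. For given $x_a$ and $\pi_b$, its equations are the optimality conditions for minimizing $\sum F_t+\pi_b^Tx_b$, so they have a unique solution. Hence $(\pi_a,x_b)$ is an affine function of $(x_a,\pi_b)$. Denote its linear part by $Z$.

Let $v=u_t$ at an active leaf, and let $v=(x_c,\pi_c)$ at a node whose children meet at $c$. The equations of the leaf, or the two relations of the children, can be arranged as

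$$
\begin{bmatrix}0\\(\pi_a,x_b)\end{bmatrix}
=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}
\begin{bmatrix}v\\(x_a,\pi_b)\end{bmatrix}+\text{constant}.
$$

By uniqueness $M_{11}$ is nonsingular, and $Z=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Each node stores $M$, $M_{11}^{-1}$, $Z$ and the constants. These are computed in $O(n^3)$ operations, which gives the two cubic bounds.

Up to ordering, $H_t$, or the matrix $Z$ of a child, is a submatrix of $M$. If $M$ changes by $\alpha\beta^T$, the Sherman–Morrison formula updates $M_{11}^{-1}$ and shows that $Z$ changes by

$$
\frac{(\alpha_2-M_{21}M_{11}^{-1}\alpha_1)(\beta_2-M_{12}^TM_{11}^{-T}\beta_1)^T}{1+\beta_1^TM_{11}^{-1}\alpha_1}.
$$

The denominator is nonzero since the new $M_{11}$ is nonsingular. Thus a rank-one change is passed to the root in $O(n^2)$ operations per level, and the constants are re-computed at the same cost. A query starts from $(\bar x,0)$ at the root and computes $v$ at each node on the path to the leaf. ∎

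## 4. Low-Rank Modification of the Constrained Solution

Let $\ell\ge\log_2(nN)$ be an integer. It will be chosen so that fewer than $2^\ell$ steps are taken. Set

$$
\eta=2^{-12}\ell^{-4},\qquad h=\frac{\eta}{12\ell},\qquad S=\frac{8R}{h}.
$$

These numbers satisfy

$$
\eta^2\le h,\qquad 24\ell^2\eta^3\le h^2. \tag{6}
$$

The algorithm starts from a model, possibly empty, in which all $|r_i|\le h$. In Sections 4.1–4.4, Assumption 2 is in force. Assumption 1 is needed there only if (O1)–(O3) are used, and otherwise $R=1$ may be taken.

### 4.1 Re-linearizing and adding constraints

A *step* changes the model, after which $z$ denotes the solution to the changed model. The steps are as follows.

- **Re-linearization** of constraint $i$ is the step $\sigma_i:=s_i$.
- **(O1)** is one step. Each new input bound gets $\sigma_i$ equal to half the width of its interval.
- **(O2)** first *creates* the constraint with $\sigma_i:=2R/h$ and $\theta_i:=\sigma_i-g_i(z)$. Each later step *tightens* it by $\theta_i:=\max(0,\theta_i-h\sigma_i)$, until $\theta_i=0$.
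- **(O3), (O4)** move $\tau$ from $0$ to $1$, or $\bar x$ along its segment. Each step goes as far as $\|\Delta z\|_H\le h$ permits, where $H$ is the Hessian before the step.
- **(O5)** is one step.

The step lengths in (O3) and (O4) are obtained from a trial modification, which is then undone. For (O3), let $d$ be the change of $z$ when $-c^Tz_t$ is added to $F_t$, and put $\kappa=c^Td_t=\|d\|_H^2$. Increasing $\tau$ by $\mu\alpha$ gives

$$
\|\Delta z\|_H=\frac{\alpha\sqrt\kappa\,|\psi'(c^Tz_t)|}{1+\alpha\kappa\psi''}.
$$

For (O4), $\Delta z$ is linear in $\Delta\bar x$, and (5) gives $\|\Delta z\|_H^2=\Delta\pi_{t_0}^T\Delta\bar x$. Hence every step other than (O1) and (O5) needs $O(1)$ queries and rank-one modifications.

The algorithm keeps estimates $\hat r_i$ with

$$
|\hat r_i-r_i|\le h\quad\text{for all constraints in active stages}. \tag{7}
$$

Section 4.4 shows how this is done.

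**Algorithm 1** (Processing one operation)

1. If some $|\hat r_i|\ge\eta/2$, re-linearize a constraint with the largest $|\hat r_i|$ and go to line 3.
2. If the operation is complete, return. Otherwise take its next step.
3. Modify the factorization, restore (7), and go to line 1.

A superscript $k$ denotes a value after $k$ steps, counted over all operations. Let $D_k$ be the largest $|r_i^k|$ in the active stages, or zero if there is none. Call $k$ *regular* if $D_k\le\eta$. At a regular index, $z$ is a $\mu$-solution of the current intermediate problem.

**Lemma 2.** Let $k$ be regular. A constraint that is re-linearized or introduced in step $k+1$ has $|r_i^{k+1}|\le h$. Every other deviation changes by at most $h$. In particular, $D_{k+1}\le D_k+h$.

*Proof.* For every constraint, $|\Delta g_i|/\sigma_i\le\|\Delta z\|_H$. This settles (O3) and (O4). In (O1) the new inputs lie at the midpoints of their intervals and nothing else moves. In (O5) nothing moves.

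The remaining steps change the gradient of the model at the old solution by $-\beta\nabla g_i/\sigma_i$, where $\sigma_i$ is the new reference slack. Here $\beta=r_i^2\le h$ for a re-linearization, $\beta=|\Delta\theta_i|/\sigma_i\le h$ for a tightening, and $\beta=1$ for a creation. With the new Hessian $H$, optimality gives

$$
\|\Delta z\|_H^2=\beta\,\Delta g_i/\sigma_i. \tag{8}
$$

In the first two cases this implies $0\le\Delta g_i/\sigma_i\le\|\Delta z\|_H\le\beta$. After a re-linearization $r_i=\Delta g_i/\sigma_i$, and in a tightening $\Delta r_i=\Delta g_i/\sigma_i-\beta$. The claims follow.

For a creation, let $d$ satisfy the homogeneous dynamics with zero initial state, and let $\|d\|_H\le1/2$. Then $z\pm d$ are feasible for the problem before the operation, so $|\nabla g_i^Td|\le R$. Hence $|\Delta g_i|\le2R\|\Delta z\|_H$, and (8) gives $\|\Delta z\|_H\le2R/\sigma_i=h$. ∎

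### 4.2 Sequence of low-rank modifications

Let $\Psi_k=\sum_tF_t^k(z_t^k)$, where retired stages are included with their frozen values. Let $\Lambda_k$ be the distance travelled by $\bar x$ in (O4), and $p_k$ the number of re-linearizations, during the first $k$ steps. Define the potential

$$
W_k=\Psi_k+\Gamma\Lambda_k/\mu+2\eta^3p_k .
$$

For $j<k$, write $\Delta$ for the change from index $j$ to index $k$. Call a constraint *kept* on $[j,k]$ if it belongs to an active stage at index $j$ and is not re-linearized in steps $j+1,\dots,k$. Define

$$
E(j,k)=\frac1\mu\sum_t\Delta z_t^T\,\nabla^2J_t^j\,\Delta z_t+\sum_{i\text{ kept}}(\Delta r_i)^2,
$$

where $t$ runs over the stages active at index $j$.

**Lemma 3.** Let $0,\dots,k$ be regular. Then, for all $j<k$,

$$
E(j,k)\le2(W_k-W_j). \tag{9}
$$

In particular, $W$ is nondecreasing. Furthermore, among the first $k$ steps:

- **(a)** a re-linearization increases $W$ by at most $3\eta^3$;
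- **(b)** a step of (O2)–(O4) that is neither a creation nor the last step of its operation increases $W$ by at least $h^2/2$.

*Proof.* Multiply (5) at index $j$ by $\Delta z_t$ and sum over the stages active at that index. This gives

$$
\sum_t\nabla F_t^j(z_t^j)^T\Delta z_t=\sum_t(\pi_t^j)^Te_t,
$$

where $e_{t_0}=\Delta x_{t_0}$ and $e_t=\Delta x_t-A_{t-1}\Delta x_{t-1}-B_{t-1}\Delta u_{t-1}$ for $t>t_0$. The vector $e_t$ is the total change made by (O4) in steps $j+1,\dots,k$ while $t$ was the first active stage. By Assumption 2, the sum is at least $-\Gamma\Delta\Lambda/\mu$.

Subtract this sum from $\Delta\Psi$, and split the remainder into contributions from the individual cost terms and constraints.

*A cost term* $f$, with weight $\tau^j=0$ if it is new, contributes

$$
\frac{\Delta\tau}{\mu}f(z_t^k)+\frac{\tau^j}{2\mu}\Delta z_t^T\nabla^2f\,\Delta z_t .
$$

The first part is nonnegative, and the second is half of the corresponding part of $E(j,k)$.

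*A new constraint* contributes $q_i^k$. Since $s_i^k\le2R/h+2R\le S/2$, this is nonnegative by (4).

*A constraint present at index $j$* contributes

$$
\Delta q_i+w_i^j\Delta s_i-w_i^j\Delta\theta_i. \tag{10}
$$

The last term is nonnegative since $\Delta\theta_i\le0$. If the constraint is kept, the first two terms add up to $\frac12(\Delta r_i)^2$. Otherwise put $\xi=s_i^k/s_i^j>0$ and $\nu=1-(r_i^j)^2$. By (4), the first two terms add up to at least

$$
-\log\xi+\nu(\xi-1)-\eta^3\ \ge\ \log\nu+1-\nu-\eta^3\ \ge\ -\eta^4-\eta^3\ \ge\ -2\eta^3 ,
$$

where the minimum over $\xi$ is attained at $\xi=1/\nu$. At most $\Delta p$ constraints are of this kind.

Adding the contributions gives

$$
\Delta\Psi+\Gamma\Delta\Lambda/\mu\ge\tfrac12E(j,k)-2\eta^3\Delta p,
$$

which is (9).

For (a), evaluate the new model at the old solution. By (4), $\Psi$ increases by at most $\eta^3/2$. For (b), a full step of (O3) or (O4) has $E=h^2$. In a full tightening, the last term of (10) is $(1-r_i)h\ge h^2/2$, and all other contributions are nonnegative. ∎

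The important property of (9) is that the *square* of the displacement is bounded by a quantity that is additive over consecutive steps.

An *excursion* is a constraint $i$ together with an interval $[a,b]$ on which it is kept and for which $|r_i^b-r_i^a|\ge h$. A family of excursions is *disjoint* if intervals belonging to the same constraint do not overlap. A *dyadic* interval has the form $[c2^e,(c+1)2^e]$ with integers $c,e\ge0$. Every interval with integer end points in $[0,2^\ell)$ can be partitioned into at most $2\ell$ dyadic intervals.

**Lemma 4.** Let $0,\dots,k$ be regular and $k<2^\ell$. A disjoint family of excursions within $[j,k]$ has at most $4\ell^2(W_k-W_j)/h^2$ members.

*Proof.* Partition each excursion into at most $2\ell$ dyadic intervals. By the Cauchy–Schwarz inequality, the squared changes of $r_i$ on these intervals sum to at least $h^2/(2\ell)$. No pair of a constraint and a dyadic interval is used twice.

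For each of the $\ell$ possible lengths, (9) and the monotonicity of $W$ bound the sum of $E$ over the dyadic intervals in $[j,k]$ by $2(W_k-W_j)$. Comparing the two bounds proves the lemma. ∎

### 4.3 Feasibility and the number of modifications

A re-linearization moves the solution and may trigger further re-linearizations. It will now be shown that such a cascade cannot make any deviation large.

**Lemma 5.** Every index $k<2^\ell$ reached by the algorithm is regular.

*Proof.* Index $0$ is regular. Assume that $0,\dots,k$ are regular, and define the levels

$$
b_e=\eta/2+h+4eh,\qquad e=0,\dots,\ell .
$$

Since $b_\ell+h\le\eta$, Lemma 2 shows that it suffices to prove $D_k<b_\ell$.

Suppose that $D_k\ge b_\ell$. Let $j_e$ be the smallest index such that $D_j\ge b_e$ for all $j\in[j_e,k]$, and put $m_e=k-j_e+1\ge1$. Since $D_0\le h$, it holds that $j_e\ge1$, and Lemma 2 gives $D_{j_e}<b_e+h$.

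By (7), whenever $D_j\ge b_0$ the algorithm selects for re-linearization a constraint with $|r_i^j|\ge D_j-2h$. Hence steps $j_e+1,\dots,k$ are all re-linearizations, and Lemma 3(a) gives

$$
W_k-W_{j_e}\le3\eta^3m_e .
$$

Now let $e<\ell$ and $j\in[j_{e+1},k]$. The constraint selected at index $j$ has $|r_i^j|\ge b_e+2h$. Consider the later of the index $j_e$ and the index just after its most recent re-linearization. There it had $|r_i|<b_e+h$. Each such $j$ therefore gives an excursion within $[j_e,k]$, and these excursions are disjoint. By Lemma 4 and (6),

$$
m_{e+1}\le\frac{12\ell^2\eta^3}{h^2}\,m_e\le\frac{m_e}2 .
$$

Thus $k\ge m_0\ge2^\ell m_\ell\ge2^\ell$, which is a contradiction. ∎

**Lemma 6.** Let $k<2^\ell$, and suppose that the first $k$ steps belong to at most $K$ operations. If

$$
W_k-W_0\le V+3\eta^3p_k, \tag{11}
$$

then $W_k-W_0\le2V$ and $k\le12\ell^2V/h^2+2K$.

*Proof.* A constraint has $|r_i|\le h$ when it is introduced and after each re-linearization. When it is next selected, it has $|r_i|\ge\eta/2-h\ge2h$. Thus there are $p_k$ disjoint excursions. Lemma 4, (11) and (6) give

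$$
p_k\le4\ell^2V/h^2+p_k/2 .
$$

Hence $p_k\le8\ell^2V/h^2$, and (11) gives $W_k-W_0\le2V$. At most $4V/h^2$ steps are therefore of the kind in Lemma 3(b). Apart from these and the re-linearizations, each operation has at most two steps. ∎

### 4.4 Finding the constraints to modify

It remains to maintain (7) without computing the whole trajectory. Call a stage *touched* by a step if the step appends it or changes its cost $F_t$.

Let stage $t$ be active at index $k$ and untouched in steps $j+1,\dots,k$. Subtract (5) at the two indices and multiply by $\Delta z_t$. This gives

$$
\Delta z_t^TH_t\Delta z_t=\Delta\pi_t^T\Delta x_t-\Delta\pi_{t+1}^T\Delta x_{t+1}. \tag{12}
$$

The left side will be called the *energy* of the stage. It is nonnegative, and it bounds $(\Delta r_i)^2$ for every $i\in\mathcal I_t$. The energies of all these stages sum to at most $E(j,k)$. Since the right side telescopes, the total energy of a run of consecutive untouched stages is obtained by querying the two models at the ends of the run.

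**Lemma 7.** The first $k<2^\ell$ steps can be carried out, with (7) maintained, in

$$
O\!\left(n^2\ell^2\left(k+\ell^3(W_k-W_0)/h^2\right)\right)
$$

operations. In addition, the set-up costs $O(\ell Nn^3)$, and each appended or retired stage costs $O(\ell^2n^3)$.

*Proof.* Keep the numbers $|\hat r_i|$ in a priority queue, with exact values at the start. To *refresh* a stage means to query it and set $\hat r_i:=r_i$ for its constraints. This costs $O(n^2\ell)$.

For each $e=0,\dots,\ell-1$, keep a copy of the factorization as it was at the latest multiple of $2^e$. When the step count reaches the next multiple $b$, process the interval $[b-2^e,b]$ as follows.

1. Refresh all active stages touched in the interval.
2. The other active stages form at most $2^e+1$ runs. Bisect each run recursively, and discard every part whose total energy is below $(h/2\ell)^2$. Refresh each single stage that remains.
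3. Bring the copy up to date by repeating the $2^e$ modifications.

To verify (7) at an index $b$, consider a stage last refreshed at an index $a<b$. The intervals of length one show that it has not been touched since then. Partition $[a,b]$ into at most $2\ell$ dyadic intervals. On each of them the energy of the stage was below $(h/2\ell)^2$, since it would otherwise have been refreshed. Hence its deviations have changed by at most $h$ in total.

At each depth of the bisection, at most $4\ell^2E(b-2^e,b)/h^2$ parts are retained, and there are $O(\ell)$ depths. By (9), one value of $e$ therefore needs $O(k+\ell^3(W_k-W_0)/h^2)$ queries, refreshes and modifications in total. Lemma 1 and summation over $e$ give the bound. ∎

### 4.5 Computational complexity

In the theorems, $\mathcal T$ is an upper bound known in advance. The algorithm uses it only to set $\ell=\lceil C\log_2(nN\mathcal T)\rceil$, where $C$ is a sufficiently large absolute constant. After each operation, any stage of the maintained solution, and in particular the first input, is available in $O(n^2\log2N)$ operations.

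**Theorem 1** (New initial states). Consider a fixed problem (1) with $t_0=0$ that is strictly feasible for its first initial state. Let the initial state be changed $T\ge1$ times, with total length $\Lambda$. Assume that $\|\lambda_0\|\le\Gamma$ for every $\mu$-solution whose initial state lies on one of the $T$ segments, and let

$$
\mathcal T\ge T+\Gamma\Lambda/\mu .
$$

After an off-line set-up, Algorithm 1 maintains a $\mu$-solution through all the changes in

$$
O\!\left(n^2\,\mathcal T\log^{16}(nN\mathcal T)\right)\tag{13}
$$

operations. The set-up consists of one interior-point solve and $O(\ell Nn^3)$ further operations.

*Proof.* Off-line, compute a strictly feasible point at which $J/\mu-\sum_i\log g_i$, restricted to the dynamics, has Newton decrement at most $h$. Use its slacks as reference slacks. The model solution is then the next Newton iterate, so all $|r_i|\le h$.

By Lemma 5, all indices below $2^\ell$ are regular. The optimal value of the model is convex in $\bar x$ with gradient $\pi_0$. A step of (O4) therefore increases $\Psi$ by at most $\Gamma\|\Delta\bar x\|/\mu$. Together with Lemma 3(a), this gives (11) with $V=2\Gamma\Lambda/\mu$.

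Since $h^{-2}=O(\ell^{10})$, Lemma 6 shows that any $V=O(\ell\mathcal T)$ and $K=O(\mathcal T)$ give

$$
k=O(\ell^{13}\mathcal T),\qquad W_k-W_0=O(\ell\mathcal T)
$$

for every $k<2^\ell$ that is reached. For large $C$ this excludes $k=2^\ell-1$. Hence all operations terminate at regular indices, and Lemma 7 gives (13). ∎

**Remark 1.** A bound $\Gamma$ independent of $N$ can be enforced by softening the initial condition. Suppose that $\bar x$ lies in a box with sides at most $b$. Prepend a stage $x_1=\bar x+v$ with cost $\frac\gamma2\|v\|^2$ and bounds $|v_i|\le b+1$, and constrain $x_1$ to the same box. The bounds on $v$ then have slacks at least one, so (2) gives $\|\lambda_0\|\le\sqrt n(\gamma b+\mu)$.

For the second theorem, let $\bar J$ be the largest value, between operations, of the optimal cost of the current problem plus the cost of the retired stages. If only (O1)–(O3) are used, $\bar J$ is the optimal cost of the final problem. Put

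$$
L=\log_2\!\left(2+\frac R\varepsilon\Big(1+\frac R\mu\Big)\right).
$$

**Theorem 2** (Growing and receding horizons). Start from the empty problem, with $N$ and $R$ known. Apply any sequence of operations (O1)–(O5) that satisfies Assumption 1 and, if (O4) is used, Assumption 2. Let

$$
\mathcal T\ge nNL+T+\frac{\bar J+\Gamma\Lambda}{\mu}.
$$

Then Algorithm 1 holds a $\mu$-solution after every operation, and its total cost, including the set-up, is bounded by (13).

*Proof.* Let $k<2^\ell$. By Lemma 5, $z^k$ is a $\mu$-solution of an intermediate problem, which has at most $m=nN$ constraints and $m$ cost terms.

During (O2) and (O3), a trajectory that is feasible after the operation is also feasible for the intermediate problem, with no smaller slacks and no larger cost. During (O4), convex combinations of trajectories for the two end points are feasible. Two facts follow. The intermediate problem has a trajectory with all slacks at least $\varepsilon$, and its optimal cost plus the retired cost is at most $\bar J$.

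Apply (3) with an optimal $\hat z$. This shows that the cost of $z^k$, including the retired stages, is at most $\bar J+m\mu$.

Next apply (3) with the trajectory whose slacks are at least $\varepsilon$. Since $0\le J\le mR$ on the feasible set, $y_i\le m(R+\mu)/\varepsilon$. By (2),

$$
s_i\ge\frac{\varepsilon}{2m(1+R/\mu)} .
$$

The same bound held for each retired constraint when it was retired. Now (4) gives $q_i=O(L+\ell)$ for all constraints, and hence

$$
\Psi_k\le\bar J/\mu+O\big(nN(L+\ell)\big).
$$

Since $W_0=0$, (11) holds with $V=O(\ell\mathcal T)$. There are $O(nN+T)$ operations, so the last paragraph of the proof of Theorem 1 applies. The additional cost $O(\ell^2Nn^3)$ in Lemma 7 is covered by (13) because $\mathcal T\ge nN$. ∎

**Remark 2.** The bounds are amortized, and a single sample may be more expensive than the average.

## 5. Extension to State Estimation

Consider the system

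$$
x_{t+1}=A_tx_t+B_tu_t+a_t,\qquad Y_{t+1}=C_{t+1}x_{t+1}+v_{t+1},
$$

where $u_t$ is now process noise, $v_{t+1}$ is measurement noise and $Y_{t+1}$ is measured. The initial state and the noises lie in known boxes. A trajectory is *consistent* if it explains all measurements received so far with these quantities in their boxes. The constrained full-information estimator minimizes, over the consistent trajectories, a sum of squares of affine functions of the initial state and of the individual noise vectors.

The following is assumed.

- The true initial state and noises lie at least $\varepsilon$ inside their boxes. This can be arranged by enlarging valid boxes by $\varepsilon$.
- A known $R$ bounds the widths of the boxes. It also bounds the distance from each component of $Y_{t+1}-C_{t+1}x_{t+1}$ to its two limits, for every $x_{t+1}$ reachable from a trajectory consistent with the earlier measurements.
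- If a cost is used, the cost of each stage is at most $\bar c\le R$ on the boxes.

**Corollary 1.** Under these assumptions, $N$ measurements can be processed on-line with the following amortized costs per sample, up to the logarithmic factor in (13).

1. The current state of a consistent trajectory is computed in $O(n^3\log(2R/\varepsilon))$ operations.
2. The current state of a $\mu$-solution to the full-information problem is computed in $O(n^3L+n^2\bar c/\mu)$ operations.

*Proof.* Represent the unknown initial state as the input of an extra first stage. When $Y_{t+1}$ arrives, append stage $t$. Since $v_{t+1}$ is an affine function of $(x_t,u_t)$, its bounds can be added to that stage by (O2). Then add the cost terms, if any, by (O3), and query the stage to obtain $x_{t+1}$.

The true trajectory has margin $\varepsilon$, so Assumption 1 holds, and (O4) is not used. For the first claim, use no cost terms and take $\mu=R$, so that $\bar J=0$. For the second, $\bar J\le\bar c(N+1)$. Both claims follow from Theorem 2. ∎

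Both the estimate and the true state belong to the exact set of consistent current states. In any norm, the error is therefore at most the diameter of this set. That is at most twice the smallest worst-case error that any estimate can guarantee for the same boxes and data. The set itself is never formed, and no past measurement is discarded.

## 6. Dependence on the Tolerance

It is natural to ask whether $1/\mu$ in Theorem 1 can be replaced by $\log(1/\mu)$. The *orthogonal vectors hypothesis* states that, for every $\delta>0$, no algorithm can decide in time $K^{2-\delta}d^{O(1)}$ whether two sets of $K$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each set. On the usual word RAM it follows from the strong exponential time hypothesis [20].

**Theorem 3.** Let $c\ge1$ and $0<\delta<1$. In the setting of Theorem 1, let $\Gamma\ge1$, and let $D\ge1$ bound the length of each change. Suppose that some algorithm, after a set-up of cost $O((nN/\mu)^c)$, returns the first input of a $\mu$-solution at the amortized cost

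$$
O\!\left(\big(n\Gamma D\log(NT/\mu)\big)^c\,\mu^{-(1-\delta)}\right)
$$

per change, for all $\mu\le1/2$. Then the orthogonal vectors hypothesis fails in the model of computation used by that algorithm.

*Proof.* Given $\alpha_1,\dots,\alpha_G\in\{0,1\}^d$, use $N=G+1$ stages with state $(\xi,\omega)\in\mathbb R^d\times\mathbb R$ and scalar inputs $u_t\in[0,2]$. The dynamics are

$$
\xi_{t+1}=\xi_t,\qquad \omega_1=u_0,\qquad \omega_{t+1}=\omega_t\quad(t\ge1).
$$

The cost is $u_0$, and each stage $t\ge1$ has the constraint $\omega_t+\alpha_t^T\xi_t-1\ge0$. For $\bar x=(\xi,0)$ with $\xi\in[0,1]^d$, the problem is strictly feasible and has the optimal value

$$
J^*=\max\big\{0,\ \max_t(1-\alpha_t^T\xi)\big\}\le1 .
$$

There are at most $3N$ constraints. With $\mu=1/(6N)$, (3) shows that every $\mu$-solution has $J^*\le u_0\le J^*+1/2$. For binary $\xi$, it follows that $u_0\ge1$ if and only if $\xi$ is orthogonal to some $\alpha_t$.

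The upper bound on $u_0$ has slack at least $1/2$, so its multiplier is at most $2\mu$. Stationarity in $u_0$ then shows that the multipliers $y_t$ of the state constraints sum to at most $1+2\mu\le2$. Since $\lambda_0=(-\sum_ty_t\alpha_t,\,0)$, one can take $\Gamma=2\sqrt d$ and $D=\sqrt d$.

Split the first set of an orthogonal vectors instance into groups of size $G=\lceil K^{1/(2c)}\rceil$, repeating vectors if necessary. For each group, set up the problem above and present the $K$ vectors of the second set as initial states. Apart from factors polynomial in $d$ and $\log K$, the total cost is

$$
\frac KG\left(G^{2c}+KG^{1-\delta}\right)=O\!\left(K^{2-\delta/(2c)}\right).
$$

This contradicts the hypothesis. ∎

## 7. Conclusions

This work shows that low-rank Riccati modifications can maintain a solution to the inequality constrained problem without a traversal of the horizon. At a fixed complementarity tolerance, the amortized cost is polylogarithmic in the horizon. For new initial states this requires a bounded costate, and for growing problems it requires bounded values and strict feasibility. When only feasibility is required in a growing problem, the dependence on the data is logarithmic, which gives a consistent bounded-noise estimator at nearly the cost of a Kalman filter.

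The results are complexity bounds in exact arithmetic. The constants and logarithmic powers are large, and no numerical evaluation has been made. Practical thresholds, rounding errors and the removal of constraints from active stages are left as future work.
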